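# Generalized Nash equilibrium seeking over sensing networks for double-integrator agents that cannot communicate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone, Lipschitz generalized Nash games played by force-limited double integrators that exchange no messages. Each agent knows its own cost and observes only its neighbors' positions, corrupted by an unknown constant bias and by white noise of intensity $\sigma^2$. The feasible set, the strongly connected sensing graph, the problem constants and a clock are common knowledge. We design a controller that signals through vanishing movements and converges almost surely to the variational equilibrium. If the game mapping has a Hölder continuous Jacobian near the equilibrium, the squared error accumulated by time $T$ is almost surely at most $(\sigma^2\Gamma+o(1))\ln T$. Here $\Gamma$ is the value of a linear program that depends only on the graph and the action dimensions. For feasible sets with nonempty interior, we prove a worst-case lower bound for all such communication-free controllers. It shows that $\sigma^2\Gamma$ is the optimal coefficient whenever the observers of each agent share one reading. With independent readings, the coefficient is optimal on trees, and optimal within a factor 14 on all undirected graphs with equal action dimensions.

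## I. Introduction

In a generalized Nash equilibrium (GNE) problem, several agents minimize coupled costs under shared constraints. When the agents are robots or vehicles, a cost may depend on the positions of agents that are out of sight. The standard remedy is to let neighbors exchange estimates of the whole action profile. Bianchi and Grammatico [1] showed that this steers double integrators to a variational GNE (v-GNE).

This remedy requires a communication network. We ask whether it suffices that the agents *see* their neighbors. The difficulty is that an agent at rest reveals only its own position. To pass on anything else, it must leave the point it is supposed to reach, and by enough to be noticed through the sensor noise.

*Literature review:* Model-based schemes for partial-decision information transmit estimates, and multipliers when there are shared constraints [1]–[3]. Later work reduces the number of estimates [4] or the bit rate [5], and lower bounds are known for noisy channels [6]. These works all have a channel separate from the actions. Payoff-based methods [7], [8] instead require each agent to measure its realized cost. Wen et al. [9] recently gave a communication-free controller for physical agents. It requires every agent to sense all the others exactly, and partial sensing is left as future work.

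Signaling through actions is a known idea in decentralized control [10], repeated games [11], robotics [12] and multi-player bandits [13]. To our knowledge, its cost for equilibrium seeking has not been determined. Our controller uses three known tools: orthogonal signaling at minimum energy per bit [14], network coding for all-to-all exchange [15]–[17], and differential quantization of gradients and Hessians [18], [19]. Our lower bound adapts the idea behind asymmetric communication bounds for table lookup [20].

*Contribution:* We consider strongly monotone, Lipschitz games with private costs, a known sensing graph and a common clock.

- We show that noisy, biased sensing of neighbors suffices for exact convergence, with the constraints satisfied asymptotically. If the feasible set is public and the Jacobian is Hölder continuous, the accumulated squared error is at most $(\sigma^2\Gamma+o(1))\ln T$. The coefficient depends on neither the condition number nor the force limit (Theorem 1). Convergence also holds with the private constraint data of [1] (Corollary 1).
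- We prove a worst-case lower bound for every communication-free controller, when the feasible set has nonempty interior (Theorem 2). It matches the coefficient $\sigma^2\Gamma$ on every strongly connected digraph for shared readings, and on several graph families for independent readings (Corollary 2). Although only physical errors are penalized, the proof shows that information locating the *entire* equilibrium must reach every agent.

*Basic notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The operator $\operatorname{col}$ stacks vectors, $DF$ is the Jacobian of $F$, and "a.s." means almost surely. The letter $C$ denotes constants independent of time, which may change between lines. A sequence $(a_k)$ is *fast* if $2^{Ak}a_k\to0$ for every $A>0$. If $0\le a_{k+1}\le o(1)a_k+a'_k$ and $(a'_k)$ is fast, then $(a_k)$ is fast.

*Operator-theoretic definitions:* A mapping $G$ is $\mu$-strongly monotone if $(G(x)-G(x'))^\top(x-x')\ge\mu\|x-x'\|^2$ for all $x,x'$. Let $\mathcal X$ be nonempty, closed and convex, with projection $\operatorname{proj}_{\mathcal X}$. A point $x\in\mathcal X$ solves $\mathrm{VI}(\mathcal X,G)$ if $G(x)^\top(x'-x)\ge0$ for all $x'\in\mathcal X$. For continuous, strongly monotone $G$ there is exactly one solution [21, Th. 2.3.3].

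**Lemma 1.** Let $G$ be $\mu$-strongly monotone. If $z$ solves $\mathrm{VI}(\mathcal X,G)$ and $x$ solves $\mathrm{VI}(\mathcal X,F)$, then $\mu\|z-x\|\le\|G(x)-F(x)\|$. □

*Proof.* The two variational inequalities give $(G(z)-F(x))^\top(z-x)\le0$. Hence $\mu\|z-x\|^2\le(F(x)-G(x))^\top(z-x)$. ∎

## II. Mathematical setup

Agent $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, has a position $x_i\in\mathbb R^{n_i}$ and a cost $J_i(x_i,x_{-i})$. Let $n_S=\sum_{i\in S}n_i$ for $S\subseteq\mathcal I$, and $n=n_{\mathcal I}$. The local and shared constraints define a set $\mathcal X\subseteq\mathbb R^n$. The game mapping is $F=\operatorname{col}(F_i)$, where $F_i=\nabla_{x_i}J_i$.

**Standing Assumption 1.** The set $\mathcal X$ is nonempty, closed and convex. The costs are continuously differentiable. The mapping $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^n$, for given $0<\mu<\theta$. □

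The v-GNE is the solution $x^*$ of $\mathrm{VI}(\mathcal X,F)$. We set $\kappa=\theta/\mu$. A game is *regular* if $DF$ exists near $x^*$ and is Hölder continuous there with some exponent $\alpha\in(0,1]$. Regularity places no condition on the active constraints.

Each agent starts at rest, knows its own state, and obeys
$$\ddot x_i=u_i,\qquad \|u_i\|\le\bar u,\tag{1}$$
with $\bar u>0$. A *reading* $e$ of agent $j$ is a process
$$dy_e=(x_j+\beta_e)\,dt+\sigma\,dW_e,\qquad y_e(0)=0.\tag{2}$$
Here $\sigma>0$, the biases $\beta_e$ are unknown constants, and the $W_e$ are independent standard Brownian motions.

The sensing graph has an arc $j\to i$ if $i$ observes $j\neq i$. The observers of $j$ are partitioned into groups, and each group receives one reading of $j$. The readings are *shared* if there is one group for each $j$. They are *independent* if every group is a singleton.

**Standing Assumption 2.** The sensing graph is strongly connected. □

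Without this assumption, some agent's cost could not influence some other agent's motion, so convergence in all games would be impossible.

**Definition 1.** A *silent controller* gives each $u_i(t)$ as a Borel function of $t$, of $J_i$, and of the readings received by agent $i$ up to time $t$. Its design may use $\mathcal X,\mu,\theta,\sigma,\bar u$ and the sensing structure. □

The drifts in (2) are bounded on bounded time intervals. By Girsanov's theorem, the closed loop therefore has a weak solution, unique in law [22, §5.3]. We measure performance by
$$R(T)=\int_0^T\|x(t)-x^*\|^2\,dt .$$
With ideal communication, the Lyapunov analysis in [1] keeps this quantity bounded.

For $\varnothing\ne S\subsetneq\mathcal I$ and $j\in S$, let $\nu_j(S)$ be the number of readings of $j$ received outside $S$. Let $\partial S=\{j\in S:\nu_j(S)\ge1\}$. Define
$$\Gamma=\min_{p\ge0}\Big\{\sum_jp_j:\ \sum_{j\in\partial S}p_j\ge n_S\ \text{ for all }\varnothing\ne S\subsetneq\mathcal I\Big\},\tag{3}$$
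$$\underline\Gamma=\min_{p\ge0}\Big\{\sum_jp_j:\ \sum_{j\in\partial S}\nu_j(S)p_j\ge n_S\ \text{ for all }\varnothing\ne S\subsetneq\mathcal I\Big\}.\tag{4}$$
Both values are finite, and $\underline\Gamma\le\Gamma$. They are equal for shared readings. Program (3) is the cut-set program of cooperative data exchange [16].

## III. Distributed generalized equilibrium seeking by motion

Time is divided into epochs $k=1,2,\dots$. Epoch $k$ consists of slots of length $\tau_k=\tau_02^{k^2}$, used according to a schedule fixed in advance.

We first describe how a resting agent sends a word of $b$ bits. Fix a smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. The word is allotted $2^b$ slots. In the slot indexed by the word, starting at $t_0$, the agent displaces its first coordinate by $a\tau_k^{-1/2}\psi((t-t_0)/\tau_k)$, where
$$a=\sigma\sqrt{2(b\ln2+\xi_k)}+\sigma\sqrt{2\xi_k},\qquad \xi_k=3\ln(k+1).$$
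In each of the $2^b$ slots, an observer integrates the corresponding unit pulse against the first coordinate of $dy_e$. It selects the slot with the largest result.

**Lemma 2.** Each observer decodes incorrectly with probability at most $2(k+1)^{-3}$. Compared with staying at rest, the pulse increases $R$ by
$$a^2=2\sigma^2b\ln2+O\big(\sqrt{b\xi_k}+\xi_k\big).\qquad\square$$

*Proof.* Since $\int\psi=0$, the rest position and the bias cancel. The results are $a+\sigma G$ in the correct slot and $\sigma G$ in the others, where the variables $G$ are standard normal given the past. Compare them with the threshold $\sigma\sqrt{2(b\ln2+\xi_k)}$. The bound $P(G\ge t)\le e^{-t^2/2}$ and a union bound give error probability at most $2e^{-\xi_k}$. The cross term in $R$ also vanishes because $\int\psi=0$. ∎

Short packets are delivered to all agents by *flooding*: in each of $N-1$ stages, every agent repeats all the packets it knows. For long packets we use a *coded broadcast*.

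**Lemma 3.** Suppose each agent $i$ holds a packet of $n_im$ bits. There is a fixed schedule of $O(\sqrt m)$ words, of $O(\sqrt m)$ bits each and $\Gamma m+O(\sqrt m)$ bits in total, that delivers all packets to all agents if no decoding error occurs. □

*Proof.* See Appendix A. ∎

Numbers are sent in floating-point form. In epoch $k$, the quantizer $Q_b$ rounds each entry toward zero to the set
$$\{0\}\cup\{\pm(1+l2^{-b})2^{w}:\ l,w\in\mathbb Z,\ 0\le l<2^b,\ |w|\le k^3\}.$$
An entry takes $b+O(\ln(k+1))$ bits, and unused bit patterns are read as zero. For scalar $v$ we always have $|Q_b(v)-v|\le|v|$, and
$$|Q_b(v)-v|\le2^{-b}|v|+2^{-k^3}\quad\text{if }|v|\le2^{k^3}.\tag{5}$$

Each agent stores its own copy of a triple $(z,f,H)$, which estimates $x^*$, $F(x^*)$ and $DF(x^*)$. The initial value is $(\operatorname{proj}_{\mathcal X}(0),0,0)$. Given a matrix $M$ and an increment $\Delta$, the operation $\mathrm{Update}(M,\Delta)$ is
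$$G(x):=f+\Delta+M(x-z),\qquad z^+\text{ solves }\mathrm{VI}(\mathcal X,G),\qquad f^+=G(z^+).\tag{6}$$

Let $b_k=\lceil\log_2(k+1)\rceil$. Let $D_kF$ be the forward-difference Jacobian with step $2^{-k^2}$. Let $\operatorname{proj}_{\mathcal M}$ be the Frobenius projection onto the convex set
$$\mathcal M=\{M:\ \|M\|\le\theta,\ M+M^\top\succeq2\mu I\}.$$

Decoding errors can make the copies differ. To detect this, each agent keeps a *log* of the bits of all increments it has used since its last reset. Its *check word* consists of the epoch of that reset (initially 0) and the first $\lceil\sqrt k\rceil$ bits of the log, padded with zeros.

---

**Algorithm 1.** Silent GNE seeking (agent $i$, epoch $k$)

1. Repeat $r_k$ times: flood $\Delta_i=Q_{b_k}(F_i(z)-f_i)$, assemble $\Delta=\operatorname{col}(\Delta_j)$, and apply $\mathrm{Update}((\theta^2/\mu)I,\Delta)$.
2. By one coded broadcast, send $\Delta_i=Q_k(F_i(z)-f_i)$, the block row $\Delta'_i=Q_{b_k}(D_kF_i(z)-H_i)$, and the check word. Set $H\leftarrow H+\Delta'$ and apply $\mathrm{Update}(\operatorname{proj}_{\mathcal M}H,\Delta)$.
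3. If the $N$ check words are not identical, reset $(z,f,H)$ to its initial value and empty the log.
4. Use one slot to move straight toward $z_i$, accelerating uniformly for half the slot and braking for the other half. Stop at $z_i$, or after distance $\bar u\tau_k^2/4$ if that is shorter.

---

Step 1 consists of projected gradient steps, which ensure global convergence. Step 2 is a Newton step. In a regular game it eventually gains about $k$ binary digits of accuracy from about $k$ bits per coordinate, whatever the condition number.

**Lemma 4.** Suppose that from some epoch on the copies agree and there are no decoding errors or resets. Let $z^k$ be the common value of $z$ at the start of epoch $k$.

i) If $r_k=\lceil\sqrt k\rceil$, then $z^k\to x^*$.

ii) The sequence $2^{k^2/2}\|z^k-x^*\|$ is fast if $r_k=\lceil\sqrt k\rceil$ and the game is regular, or if $r_k=\lceil5\kappa^2\rceil k$. □

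*Proof.* See Appendix B. ∎

**Theorem 1.** Let $r_k=\lceil\sqrt k\rceil$ or $r_k=\lceil5\kappa^2\rceil k$. For $\tau_0$ large enough, independently of the costs, Algorithm 1 is a silent controller that respects the force limit. For every game and all biases, the following hold a.s.

i) $x(t)\to x^*$ and $\dot x(t)\to0$.

ii) If $r_k=\lceil\sqrt k\rceil$ and the game is regular, then
$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\sigma^2\Gamma .$$

iii) If $r_k=\lceil5\kappa^2\rceil k$, then $R(T)=O(\ln T\,\ln\ln T)$, with no regularity assumption.

In cases ii) and iii), also $\|x(t)-x^*\|\le t^{-1/2+o(1)}$. □

*Proof.* See Appendix C. ∎

Common knowledge of $\mathcal X$ is not needed for convergence alone.

**Corollary 1.** As in [1], let $\mathcal X=\{x\in\prod_i\Omega_i:\sum_i(A_ix_i-b_i)\le0\}$, with closed convex $\Omega_i$, satisfy Slater's condition. Suppose only agent $i$ knows $(\Omega_i,A_i,b_i)$, and an upper bound on the norm of $A=[A_1\cdots A_N]$ is public. Then a controller without communication achieves $x(t)\to x^*$ a.s. □

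*Proof.* Choose $\gamma>0$ with $1/\gamma>\|A\|+\theta^2/(2\mu)$, and consider
$$z_i^+=\operatorname{proj}_{\Omega_i}\big(z_i-\gamma(F_i(z)+A_i^\top\lambda)\big),\quad v_i=A_i(2z_i^+-z_i)-b_i,\quad \lambda^+=\max\Big\{0,\lambda+\gamma\sum_iv_i\Big\}.$$
This forward-backward iteration converges to a Karush-Kuhn-Tucker pair from any initial point, also under summable errors [23].

Replace Steps 1 and 2 by one such iteration, with initial state $(z,\lambda)=(0,0)$. Agent $i$ floods its check word and $(z_i^+,v_i)$, rounded toward zero to $k^2$ binary digits on each side of the point. The copies eventually agree, as in Appendix C. The iteration is Lipschitz and rounding does not increase magnitudes, so the state grows at most geometrically. Hence saturation eventually stops, and the rounding errors are summable. The pulses have height $O(k\tau_k^{-1/2})$, so $x(t)\to x^*$. ∎

## IV. The price of silence

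Algorithm 1 informs every agent of the entire equilibrium, while $R$ penalizes only each agent's own position. The next theorem shows that, in the worst case, this information cannot be spared.

**Theorem 2.** Let $\mathcal X$ have nonempty interior, and let $\alpha\in(0,1]$ and $\bar\beta>0$. For every silent controller, there exist a game with globally $\alpha$-Hölder $DF$ and biases with entries in $[0,\bar\beta]$ such that
$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{\sigma^2\underline\Gamma}{1+\alpha}\quad\text{a.s.}\tag{7}$$
If all biases are known to be zero, the same holds with right-hand side $\sigma^2\big(\underline\Gamma/(1+\alpha)-n\big)$. Both statements extend to randomized controllers. □

*Proof.* See Appendix D. ∎

It remains to compare (3) and (4) when the readings are not shared. For an undirected graph with neighborhoods $\mathcal N_i$, the fractional total domination number is
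$$\gamma_{\rm f}=\min_{w\ge0}\Big\{\sum_jw_j:\ \sum_{j\in\mathcal N_i}w_j\ge1\ \text{ for all }i\Big\}.$$

**Lemma 5.** Let the sensing graph be undirected, with any grouping of the observers.

i) On a tree, $\underline\Gamma=\Gamma=\sum_j\max_{i\in\mathcal N_j}n_{S_{ji}}$, where $S_{ji}$ is the component containing $j$ after the edge $\{j,i\}$ is removed.

ii) If the graph is $d$-regular and $d$-vertex-connected, and all $n_i$ are equal, then $\underline\Gamma=\Gamma=n(N-1)/d$.

iii) In general, $(n-\max_in_i)\gamma_{\rm f}\le\underline\Gamma\le\Gamma\le7n\gamma_{\rm f}$. □

*Proof.* See Appendix E. ∎

Let $c^\star$ be the infimum of the numbers $c$ for which some silent controller achieves $\limsup R(T)/\ln T\le c$ a.s., in every regular game and for all biases. Theorem 1, Theorem 2 with $\alpha\downarrow0$, and Lemma 5 give our main conclusion.

**Corollary 2.** Let $\mathcal X$ have nonempty interior. Then
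$$c^\star=\sigma^2\Gamma$$
on every strongly connected digraph with shared readings. The same equality holds for any readings in cases i) and ii) of Lemma 5. On every connected undirected graph with equal action dimensions,
$$\tfrac12\sigma^2n\gamma_{\rm f}\le c^\star\le\sigma^2\Gamma\le7\sigma^2n\gamma_{\rm f}.\qquad\square$$

**Remark 1.** The order of the lower bound does not rely on very rough costs: for Lipschitz Jacobians, (7) loses only a factor two. Perfectly calibrated sensors lower the bound by only $\sigma^2n$. On a ring with equal action dimensions, this is a fraction $2/(N-1)$ of $c^\star$. □

## V. Example: mobile sensor network

The example in [1] has five planar robots, quadratic costs that couple all of them, and bounds on the distances between neighbors. The game is regular, so Theorem 1 ii) applies when the constraints are known to all robots. Lemma 5 gives the following values for $N$ planar robots, with shared or independent readings.

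| Sensing graph | $\Gamma$ | $\Gamma$ for $N=5$ |
|---|---|---|
| Complete | $2N$ | 10 |
| Star | $4(N-1)$ | 16 |
| Ring | $N(N-1)$ | 20 |
| Path | $\frac32N^2+O(N)$ | 26 |

For instance, five robots on a ring reach the v-GNE with $R(T)\le(20\sigma^2+o(1))\ln T$. No silent controller guarantees a smaller coefficient for all regular games with those constraints. A controller tailored to one family of costs may do better on that family.

## VI. Conclusion and outlook

In strongly monotone, Lipschitz games, noisy observation of neighbors can replace communication. For regular games with a public feasible set with nonempty interior, the worst-case price is a logarithmic accumulated error. Its coefficient lies between the values of two cut programs, which coincide for shared readings.

The results are asymptotic. The slots of Algorithm 1 grow rapidly, the constraints may be violated during the transient, and the agents are assumed to follow the protocol. The exact coefficient remains open for independent readings on general graphs and for private constraint data.

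## Appendix

### A. Proof of Lemma 3

We use the multi-source network coding theorem [15]. Consider an acyclic network with integer capacities, source symbols at given nodes, and $N$ receivers. If each receiver, taken alone, admits a flow carrying all source symbols to it, then over any finite field with more than $N$ elements a single linear code serves all receivers.

Take a rational optimizer $p_j=P_j/q$ of (3), with integers $P_j$ and $q$. Set $r=\lceil\sqrt{m/q}\rceil+N$ and use the field with $2^r$ elements. The packet of agent $j$ fits into $qrn_j$ symbols.

Build a network with nodes $(j,t)$, $0\le t\le r+N$, and place these symbols at $(j,0)$. Join $(j,t)$ to $(j,t+1)$ with unlimited capacity. Join it also, with capacity $P_j$, to an auxiliary node that has unlimited arcs to $(i,t+1)$ for every observer $i$ of $j$. The receivers are the nodes $(i,r+N)$.

Add a super-source with an arc of capacity $qrn_j$ to each $(j,0)$. Consider a finite cut separating it from a receiver, and let $S_t$ be the set of agents $j$ with $(j,t)$ on the source side. The sets $S_t$ are increasing proper subsets of $\mathcal I$. The source arcs contribute $qr(n-n_{S_0})$. At least $r$ stages have $S_{t+1}=S_t$, and by (3) each contributes at least $qn_{S_t}\ge qn_{S_0}$. Thus every cut has capacity at least $qrn$, and the required flows exist.

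In the resulting code, agent $j$ sends $r+N$ words of $P_jr$ bits. The total is $(r+N)rq\Gamma=\Gamma m+O(\sqrt m)$. ∎

### B. Proof of Lemma 4

For one update (6), write
$$\delta=\|z-x^*\|,\qquad \delta_f=\|f-F(x^*)\|,$$
$$\eta=\|f+\Delta-F(z)\|,\qquad \rho=\|F(z)-F(x^*)-M(z-x^*)\|.$$
Every matrix $M$ used is $\mu$-strongly monotone and has norm at most $\theta^2/\mu$. Also, $\|G(x^*)-F(x^*)\|\le\eta+\rho$. Lemma 1 and $f^+=G(z^+)$ therefore give a constant $C_0$ such that
$$\delta^++\delta_f^+\le C_0(\eta+\rho),\qquad\rho\le C_0\delta.\tag{8}$$
Define $V=\delta+\delta_f/(12\kappa^2C_0^2)$, and let $V_k$ be its value at the start of epoch $k$.

We always have $\eta\le\|F(z)-f\|\le CV$, so $V^+\le CV$. There are $O(k^2)$ updates through epoch $k$, hence $V\le2^{O(k^2)}$. The matrices $D_kF$ are uniformly bounded, so $H$ grows at most linearly in $k$. Thus (5) applies for all large $k$. For an update that uses $Q_b$, it gives
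$$\eta\le C2^{-b}V+C2^{-k^3}.\tag{9}$$

In Step 1, $z^+=\operatorname{proj}_{\mathcal X}(z-(\mu/\theta^2)(f+\Delta))$. The exact projected gradient step contracts by $\sqrt{1-\kappa^{-2}}$, so
$$\delta^+\le\Big(1-\frac1{2\kappa^2}\Big)\delta+C\eta .$$
Combine this with (8), (9) and $b_k\to\infty$. For large $k$,
$$V^+\le\chi V+C2^{-k^3},\qquad\chi=1-\frac1{3\kappa^2}.$$
Step 2 multiplies $V$ by at most a constant. Hence
$$V_{k+1}\le C\chi^{r_k}V_k+C2^{-k^3}.\tag{10}$$
Since $r_k\to\infty$, the sequence $(V_k)$ is fast. This proves i).

For ii), we show that
$$V_{k+1}\le o(2^{-k})V_k+C2^{-k^3}.\tag{11}$$
If $r_k=\lceil5\kappa^2\rceil k$, then $\chi^{r_k}\le4^{-k}$, and (11) follows from (10).

Suppose instead that the game is regular. Let $H^*=DF(x^*)$, which lies in $\mathcal M$. At Step 2 the values of $\delta$ form a fast sequence. So do the values of
$$\|D_kF(z)-H^*\|_{\rm F}\le C(\delta+2^{-k^2})^\alpha .$$
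By (5),
$$\|H^+-H^*\|_{\rm F}\le2^{-b_k}\|H-H^*\|_{\rm F}+2\|D_kF(z)-H^*\|_{\rm F}+C2^{-k^3}.$$
Therefore $\|H-H^*\|_{\rm F}$ is fast, and so is $\|M-H^*\|$ for $M=\operatorname{proj}_{\mathcal M}H$. For large $k$, Step 2 then has
$$\rho\le(\|M-H^*\|+C\delta^\alpha)\delta\le2^{-k}\delta .$$
By (8) and (9) with $b=k$, this step gives $V^+\le C2^{-k}V+C2^{-k^3}$. The factor $\chi^{r_k}\to0$ from Step 1 yields (11).

Multiplying (11) by $2^{(k+1)^2/2}$ shows that $2^{k^2/2}V_k$ is fast. ∎

### C. Proof of Theorem 1

*Schedule and inputs.* Step 1 uses $O(r_k)$ words of $O(\ln(k+1))$ bits. Step 2 uses Lemma 3 with $m=k+O(\sqrt k)$. Thus epoch $k$ has $O(k)$ words, and its duration is at most $2^{k^2+O(k)}$. A pulse needs acceleration at most $a\tau_k^{-5/2}\max|\psi''|$, with $a=O(\sqrt k)$. This is below $\bar u$ for every $k$ if $\tau_0$ is large. Step 4 respects the force limit by construction.

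*Agreement.* By Lemma 2, epoch $k$ contains a decoding error with probability $O(k^{-2})$. By the Borel-Cantelli lemma, there are a.s. only finitely many errors. In all later epochs the agents receive the same packets, so they reset together or not at all.

If they reset in such an epoch, their states and logs agree from then on, and they never reset again. If they never reset, their last reset epochs agree. Their logs then agree in every position, because each position eventually enters the check word. The reset epoch and the log determine the state. In both cases Lemma 4 applies.

*Convergence.* Before epoch $k$, an agent's rest position has moved by at most $\sum_{l<k}\bar u\tau_l^2/4=o(\tau_k^2)$. The sequence $(z^k)$ is bounded, so Step 4 eventually always reaches its target. The pulse heights and all velocities tend to zero. This proves i).

*Accumulated error.* Put $\delta_k=\|z^k-x^*\|$. For large $k$, Lemmas 2 and 3 bound the contribution of epoch $k$ to $R$ by
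$$2\sigma^2\Gamma k\ln2+O\big(k^{3/4}\sqrt{\ln k}\big)+O(r_k\ln k)+2^{k^2+O(k)}(\delta_k^2+\delta_{k+1}^2).$$
The first two terms come from the pulses of Step 2, and the third from those of Step 1. The last term accounts for the rest positions and Step 4. In cases ii) and iii) it is summable, by Lemma 4.

For $T$ in epoch $k$, we have $\ln T=(1+o(1))k^2\ln2$. Summing over the epochs gives $R(T)\le(1+o(1))\sigma^2\Gamma k^2\ln2$ in case ii), and $R(T)=O(k^2\ln k)$ in case iii). In both cases $\|x(t)-x^*\|^2\le Ck2^{-k^2}$ throughout epoch $k$, which gives the pointwise rate. ∎

### D. Proof of Theorem 2

We construct a random game. Step 1 shows that, when $R(T)$ is logarithmic, the data and readings at each agent locate the whole equilibrium. Step 2 shows that this requires motion at the boundary of every cut.

*A change of measure.* Let $P$ and $Q$ be laws of the readings on $[0,T]$ with noise intensity $\sigma^2$ and bounded nonanticipative drifts. Let $\zeta(t)$ be the difference of the drifts, and put $E=\sigma^{-2}\int_0^T\|\zeta\|^2dt$. For any event $\mathcal B$ and any $w>0$,
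$$P(\mathcal B,\ E\le w)\le e^{w/2+w^{2/3}}Q(\mathcal B)+w^{-1/3}.\tag{12}$$
Indeed, Girsanov's theorem gives $\ln(dP/dQ)=E/2+M_T$, where $M$ is a $P$-martingale with $\langle M\rangle_T=E$. Stop $M$ when its quadratic variation reaches $w$. Chebyshev's inequality then gives $P(E\le w,\ M_T>w^{2/3})\le w^{-1/3}$, and (12) follows. We apply (12) conditionally on the random game and biases, and then average.

*The random game.* For each integer $\ell\ge\ell_0$, set
$$L=2^\ell,\qquad T=e^L,\qquad h=LT^{-1/2},\qquad\varepsilon=L^4T^{-1/(2+2\alpha)}.$$
Fix a closed axis-parallel cube in the interior of $\mathcal X$, and let $d=\operatorname{col}(d_i)$ be uniform on it.

For each $i$ and $\ell$, divide the space of $x_{-i}$ into cubic cells of side $\varepsilon$. Keep the finitely many cells within distance one of the projection of the cube. For each such cell $K$, choose a smooth function $\varphi_K$ with values in $[0,1]$ and support in $K$. It equals one at all points of $K$ at distance at least $\varepsilon/L$ from the boundary. Its first and second derivatives are $O(L/\varepsilon)$ and $O(L^2/\varepsilon^2)$.

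*Layer $\ell$* of agent $i$ is the function $h\sum_Ks_K\varphi_K$. The entries $s_K$ of its *table* are uniform on $\{1,\dots,L\}$. Let $g_i(x_{-i})$ be the sum of all layers of agent $i$, multiplied by the first unit vector of $\mathbb R^{n_i}$. The bias entries are uniform on $[0,\bar\beta]$. All these random choices are independent. Define
$$J_i(x)=\frac{\mu+\theta}{4}\,\|x_i-d_i-g_i(x_{-i})\|^2,\qquad\text{so that}\qquad F(x)=\frac{\mu+\theta}2\big(x-d-g(x)\big).$$

Layer $\ell$ has $C^{1,\alpha}$ norm $O(Lh(L/\varepsilon)^{1+\alpha})=O(2^{-\ell})$. For large $\ell_0$, the $C^{1,\alpha}$ norm of $g$ is therefore as small as we wish, for all tables. In particular, Standing Assumption 1 holds, $DF$ is $\alpha$-Hölder, and $g$ is $\frac14$-Lipschitz, also after removal of any layer. The solution of $x=d+g(x)$ lies in $\mathcal X$, so it is $x^*$.

For any $\frac14$-Lipschitz $g$, the solutions of $x=d+g(x)$ and $x'=d'+g(x')$ satisfy
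$$\|(x-x')-(d-d')\|\le\tfrac13\|d-d'\|.\tag{13}$$

Now fix $\ell$ and consider the readings $y$ on $[0,T]$. Let $P$ be the joint law of the game, the biases and $y$. Define
$$\mathcal A=\{R(T)\le\sigma^2\underline\Gamma L\}.$$
All limits below are as $\ell\to\infty$.

**Step 1.** *For each $i$ there is a list $\mathcal L_i$ of at most $L^7$ cells of layer $\ell$ with the following properties. It is a function of $d_i$, the tables of agent $i$, the biases of the readings of $i$, and the readings that $i$ emits or receives. The event $\mathcal B_i$ that $x^*_{-i}$ lies in a cell of $\mathcal L_i$ satisfies*
$$P(\mathcal A\setminus\mathcal B_i)\to0.\tag{14}$$

Let $s$ be the table of layer $\ell$ of agent $i$. Let $Z$ collect $d$, all other tables and all biases.

*(a) An accurate position reveals one table entry.* For real $v\in[0,L]$, let $x^v$ be the equilibrium when this layer is replaced by the constant $hv$. It is a function of $Z$. The true equilibrium equals $x^v$ for some such $v$, so (13) gives
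$$\|x^*-x^0\|\le\tfrac43Lh\le\varepsilon/L.\tag{15}$$

Let $K_0$ be the cell containing $x^0_{-i}$. Given the tables, $d$ is a $\frac54$-Lipschitz function of $x^0$. Hence $x^0$ has a uniformly bounded density on a bounded set. With probability $1-O(1/L)$, the point $x^0_{-i}$ is therefore at distance at least $2\varepsilon/L$ from the boundary of $K_0$. In that case (15) shows that $x^*_{-i}\in K_0$ and $x^*=x^{v}$ with $v=s_{K_0}$.

Average the first coordinate of $x_i$ over $[0,T]$. Clip the average to a fixed bounded interval containing all possible values of that coordinate of $x^*$, and round it to a multiple of $h/10$. Call the result $\omega$. For large $\ell$ it takes at most $T$ values.

On $\mathcal A$, the average differs from the corresponding coordinate of $x^*$ by at most $\sqrt{R(T)/T}=o(h)$. By (13), the first coordinates of $x_i^1,\dots,x_i^L$ are at least $2h/3$ apart. Let $\hat v(Z,\omega)$ be the index of the one nearest to $\omega$. Then, on $\mathcal A$ and outside an event of probability $o(1)$,
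$$x^*_{-i}\in K_0\quad\text{and}\quad s_{K_0}=\hat v(Z,\omega).\tag{16}$$

*(b) The posterior law of the table is local.* Given the game and the biases, the density of $y$ with respect to driftless noise is $\prod_e\Lambda_e$. For a reading $e$ of agent $j$,
$$\Lambda_e=\exp\Big(\frac1{\sigma^2}\int_0^T(x_j+\beta_e)^\top dy_e-\frac1{2\sigma^2}\int_0^T\|x_j+\beta_e\|^2dt\Big).$$
Here $x_j$ is a function of $J_j$ and of the readings that $j$ receives. For fixed $y$, only the factors with $j=i$ depend on $s$.

Let $\pi$ be the conditional law of $s$ given $(Z,y,\omega)$. It is proportional to the product of those factors, restricted to the tables that produce the value $\omega$. Hence $\pi$ depends only on the variables named in the statement of Step 1.

*(c) The true table is rarely singled out.* Let $U$ be the uniform law on tables, and put
$$\mathcal H=\{s':\ \pi(s')>e^{L^5}U(s')\},\qquad\text{so that}\qquad U(\mathcal H)\le e^{-L^5}.$$
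Let $Q$ give every reading $e$ of every agent $j$ the constant drift $x^0_j+\beta_e$. Under $Q$, the table $s$ is independent of $(Z,y)$. A union bound over the values of $\omega$ gives $Q(s\in\mathcal H)\le Te^{-L^5}$. On $\mathcal A$, (15) gives $E\le C(L+TL^2h^2)\le CL^4$. By (12),
$$P(\mathcal A,\ s\in\mathcal H)\to0.\tag{17}$$

*(d) Few entries are predictable.* Let $\mathcal L_i$ consist of the cells $K$ for which some value $v_K$ satisfies
$$\pi\{s'\notin\mathcal H:\ s'_K=v_K\}\ge4/L .$$
Since $K_0$ and $\hat v$ are functions of $(Z,\omega)$, conditioning on $(Z,y,\omega)$ gives
$$P(s\notin\mathcal H,\ s_{K_0}=\hat v,\ K_0\notin\mathcal L_i)\le4/L.$$
Together with (16) and (17), this proves (14).

To bound the size of a nonempty list, let $Y(s')$ be the fraction of its cells with $s'_K=v_K$. The $\pi$-integral of $Y$ over the complement of $\mathcal H$ is at least $4/L$, and $Y\le1$. Under $U$, the variable $Y$ is an average of independent indicators with mean $1/L$. Hoeffding's inequality therefore gives
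$$\frac2L\le\pi\{s'\notin\mathcal H:\ Y\ge2/L\}\le e^{L^5}U\{Y\ge2/L\}\le\exp\Big(L^5-\frac{2|\mathcal L_i|}{L^2}\Big).$$
Thus $|\mathcal L_i|\le L^7$, which completes Step 1.

**Step 2.** *Cut inequalities.* Define
$$p_j=\frac1{\sigma^2L}\int_0^T\|x_j-x_j^*\|^2dt .$$
Fix $\varnothing\ne S\subsetneq\mathcal I$ and $i\notin S$. Call a reading *crossing* if it is a reading of an agent in $S$ and is received outside $S$. For a deterministic vector $c=(c_e)$, let $Q_c$ replace the drift of each crossing reading by $c_e$, leaving all other drift functionals unchanged.

Under $Q_c$, the crossing readings and the readings of agents outside $S$ form a closed system. Its law involves no data of the agents in $S$. By Step 1, the list $\mathcal L_i$ is determined by this system and the data of agent $i$. Consequently, $d_S$ remains uniform given $\mathcal L_i$, the other components of $d$, and all tables.

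With these fixed, (13) shows that changing $d_S$ by some distance changes $x_S^*$ by at least two thirds of that distance. The values of $d_S$ that place $x^*_{-i}$ in a given cell thus form a set of diameter $O(\varepsilon)$. Hence, uniformly in $c$,
$$Q_c(\mathcal B_i)\le CL^7\varepsilon^{n_S}=T^{-n_S/(2+2\alpha)+o(1)}.\tag{18}$$

Now let $Q$ use the random drifts $c_e=x_j^*+\beta_e$, where $e$ is a crossing reading of $j$. Given all data other than the crossing biases, this vector has a bounded density supported in a fixed bounded set. The crossing biases enter neither the dynamics under $Q_c$ nor the event $\mathcal B_i$. Integrating (18) over that set shows that $Q(\mathcal B_i)$ obeys the same bound.

For this choice of $Q$, we have $E=L\sum_{j\in\partial S}\nu_j(S)p_j$. Fix $0<\vartheta<1/(1+\alpha)$ and apply (12) with $w=\vartheta n_SL$. Using also (14),
$$P\Big(\mathcal A,\ \sum_{j\in\partial S}\nu_j(S)p_j\le\vartheta n_S\Big)\to0.\tag{19}$$

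**Step 3.** *Conclusion.* There are finitely many sets $S$. With probability tending to one, either $\mathcal A$ fails or $p/\vartheta$ is feasible for (4). In both cases
$$R(T)\ge\vartheta\sigma^2\underline\Gamma\ln T .$$
This inequality therefore holds a.s. for infinitely many $\ell$. Let $\vartheta\uparrow1/(1+\alpha)$ along a sequence. By Fubini's theorem, (7) holds for almost every game and bias vector. The random game does not depend on the controller, so conditioning on a random seed extends the result to randomized controllers.

If the biases are zero, Step 1 and (18) are unchanged. In Step 2, take $c_e$ to be $x_j^*$ rounded to a grid of spacing $T^{-1/2}$. The vector $c$ takes at most $CT^{n_{\partial S}/2}$ values, and summing (18) over them gives
$$Q(\mathcal B_i)\le T^{n_{\partial S}/2-n_S/(2+2\alpha)+o(1)}.$$
On $\mathcal A$, the rounding changes $E$ by $O(\sqrt L)$. If $\vartheta n_S>n_{\partial S}$, apply (12) with $w=(\vartheta n_S-n_{\partial S})L+C\sqrt L$. It shows that, on $\mathcal A$ and outside an event of probability $o(1)$,
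$$\sum_{j\in\partial S}\nu_j(S)p_j+n_{\partial S}\ge\vartheta n_S .$$
If $\vartheta n_S\le n_{\partial S}$, this inequality is trivial. Thus $((p_j+n_j)/\vartheta)_j$ is feasible for (4), and $\sum_jp_j\ge\vartheta\underline\Gamma-n$. We conclude as before. ∎

### E. Proof of Lemma 5

i) Exactly one reading leaves $S_{ji}$, so (4) forces $p_j\ge\max_in_{S_{ji}}$. These values are feasible for (3). Indeed, each connected component of a set $S$ has a vertex $j$ with a neighbor $i\notin S$, and that component is contained in $S_{ji}$.

ii) For $S=\mathcal I\setminus\{i\}$, the constraint in (4) reads
$$\sum_{j\in\mathcal N_i}p_j\ge n-n_i.\tag{20}$$
Summing over $i$ gives $\underline\Gamma\ge n(N-1)/d$. Conversely, take $p_j=(n-n_j)/d$, which is at least $n_j$. If $\partial S=S$, the constraint in (3) holds. Otherwise $\partial S$ is a vertex separator, so $|\partial S|\ge d$ and the constraint holds again.

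iii) The lower bound follows from (20). For the upper bound, let $w$ attain $\gamma_{\rm f}$. Choose a maximal set of vertices with pairwise distances at least three. Their neighborhoods are disjoint, so there are at most $\gamma_{\rm f}$ of them. Every vertex is within distance two of this set. Joining its members by paths of length at most five gives a connected set $B$ with $|B|\le5\gamma_{\rm f}-4$.

Give each vertex of $B$ weight $n$. For each $j\notin B$, choose a shortest path from $j$ to $B$. Add weight $n_j+nw_j$ to each of its at most two vertices outside $B$. The total weight is at most $n(5\gamma_{\rm f}-4)+2n+2n\gamma_{\rm f}\le7n\gamma_{\rm f}$.

If $\partial S$ meets $B$, its weight is at least $n$. Otherwise, since $B$ is connected, there are two cases.

- If $B\cap S=\varnothing$, the path of every $j\in S$ meets $\partial S$. The weight of $\partial S$ is at least $n_S$.
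- If $B\subseteq S$, choose $i\notin S$. No neighbor $j$ of $i$ lies in $B$. The walk from $B$ along the path of $j$ and then to $i$ leaves $S$, so that path meets $\partial S$. The weight of $\partial S$ is at least $n\sum_{j\in\mathcal N_i}w_j\ge n$.

The weights are therefore feasible for (3). ∎

## References

[1] M. Bianchi and S. Grammatico, "A continuous-time distributed generalized Nash equilibrium seeking algorithm over networks for double-integrator agents," *European Control Conference*, 2020.

[2] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[3] L. Pavel, "Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach," *IEEE Trans. Automatic Control*, vol. 65, 2020.

[4] M. Bianchi and S. Grammatico, "The END: Estimation Network Design for games under partial-decision information," arXiv:2208.11377.

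[5] Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022.

[6] E. Nekouei, G. N. Nair, T. Alpcan, and R. J. Evans, "Lower bounds on the complexity of solving two classes of non-cooperative games," arXiv:1701.06717.

[7] M. S. Stanković, K. H. Johansson, and D. M. Stipanović, "Distributed seeking of Nash equilibria with applications to mobile sensor networks," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[8] P. Frihauf, M. Krstić, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[9] L. Wen, Z. Ren, G. Zeng, L. Wang, and A.-G. Wu, "Nash equilibrium seeking without agent communications," arXiv:2612.18109.

[10] P. Grover and A. Sahai, "Implicit and explicit communication in decentralized control," arXiv:1010.4854.

[11] J. Renault and T. Tomala, "Repeated proximity games," *Int. J. Game Theory*, vol. 27, 1998.

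[12] Y. Dieudonné, S. Dolev, F. Petit, and M. Segal, "Deaf, dumb, and chatting asynchronous robots," *OPODIS*, 2009.

[13] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[14] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Information Theory*, vol. 36, 1990.

[15] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Information Theory*, vol. 52, 2006.

[16] T. A. Courtade and R. D. Wesel, "Coded cooperative data exchange in multihop networks," *IEEE Trans. Information Theory*, vol. 60, 2014.

[17] C. Fragouli, J. Widmer, and J.-Y. Le Boudec, "Efficient broadcasting using network coding," *IEEE/ACM Trans. Networking*, vol. 16, 2008.

[18] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

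[19] F. Alimisis, P. Davies, and D. Alistarh, "Communication-efficient distributed optimization with quantized preconditioners," *ICML*, 2021.

[20] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Computer and System Sciences*, vol. 57, 1998.

[21] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[22] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[23] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Advances in Computational Mathematics*, vol. 38, 2013.
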